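# A Loop Check for Productivity That Is Complete for Bounded Atom Size and Tree-Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goal of a logic program is productive if some fair SLD derivation makes it ground and infinite in the limit. We give a loop check that is sound for productivity on all definite programs. It is complete for derivations in which infinitely many goals have bounded atom size and a variable-sharing graph of bounded tree-depth. No sound procedure remains complete when either bound is dropped. The check decides productivity of goals with variable arguments for observationally productive programs that consume their arguments in lock step and keep the tree-depth bounded. For lock-step programs with unary predicates, productivity is Ackermann-complete under observational productivity and undecidable without it.

## 1 Introduction

A non-terminating logic program can still compute something: its substitutions may converge to an infinite data structure. This is *computation at infinity*, or *productivity* [16, Ch. 4]. The standard finite method for infinite derivations is co-SLD resolution [26], which closes a branch when an atom unifies with one of its ancestors. It is sound for the greatest complete Herbrand model, but neither sound nor complete for computation at infinity [11].

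Structural resolution separates matching from unification. This singles out the *observationally productive* programs, on which resolution by matching always terminates [11, 12]. Li [15] combined structural resolution with loop detection, proved the combination sound for the greatest model, and proposed it as the basis of a future productivity decision algorithm. Komendantskaya and Li [13] then gave a loop check that is sound for computation at infinity, for observationally productive programs without existential variables. This leaves two questions. Which productive computations can loop detection be guaranteed to find? When can it decide productivity?

One obstacle is that productivity is not a logical property. Consider the program

$$p(f(Y,Z))\leftarrow p(Y),p(Y)\qquad\qquad p(f(Y,Z))\leftarrow p(Z),p(Z). \tag{1}$$

The goal $p(X)$ is not productive, since the first step abandons one argument of $f$. The equivalent goal $p(X),p(X)$ computes the full binary tree, since its two atoms can use different clauses. A loop check therefore has to count atoms and to track the variables they share.

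We give such a check and prove the following.

1. **Soundness.** The check is sound for every definite program (Theorem 1).
2. **Completeness.** It detects every productive derivation in which infinitely many goals have bounded atom size and bounded tree-depth of variable sharing. The numbers of atoms and variables may grow without limit (Theorem 2).
3. **Decision.** It decides productivity of goals with variable arguments for observationally productive *lock-step* programs that keep the tree-depth bounded (Theorem 3). For unary predicates the bound is automatic, and the problem is Ackermann-complete (Theorem 4).
4. **Optimality.** Neither bound in item 2, and none of the three conditions on programs in item 3, can be dropped (Theorem 5). At bounded atom size, a subgraph-closed class of sharing graphs admits a sound and complete procedure exactly when its tree-depth is bounded, and then our check is such a procedure (Corollary 2).

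Section 2 fixes the notions of productivity and boundedness. Section 3 defines the loop check and proves soundness and completeness. Section 4 gives the decision algorithm and the lower bounds. Section 5 discusses related work and concludes.

## 2 Preliminaries

Programs are finite sets of definite clauses. Terms in derivations are finite and unification includes the occurs check, as in [16]. Clauses are renamed apart, and most general unifiers (mgus) involve only the variables of the expressions being unified.

A goal is a finite collection of *occurrences* of atoms, and two occurrences may carry the same atom. For an SLD derivation $G_0,G_1,\ldots$ with mgus $\theta_1,\theta_2,\ldots$, put $\theta_{i,j}=\theta_{i+1}\cdots\theta_j$. If the derivation is finite, all later mgus are taken to be the identity. A derivation is *fair* if every occurrence is eventually selected. Any selection order is allowed.

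A *rewriting step* replaces an instance $H\sigma$ of a clause head by the corresponding instance of the body. A program is *observationally productive* if it has no infinite sequence of rewriting steps. Every SLD step is either a rewriting step or a substitution step followed by a rewriting step [15], so our derivations can also be read as structural derivations.

For a term $t$, let $\mathrm{ht}(t)$ be the greatest depth of a node and $\mathrm{gd}(t)$ the least depth of a variable. The root has depth $0$, and $\mathrm{gd}(t)=\infty$ if $t$ is ground. Instantiation decreases neither quantity.

**Definition 1 (Productivity).** A derivation *grounds* a variable $X$ if $\mathrm{gd}(X\theta_{0,n})\to\infty$, and *expands* $X$ if $\mathrm{ht}(X\theta_{0,n})\to\infty$. A goal is *productive* if some fair derivation grounds all its variables and expands at least one. It is *weakly productive* if some fair derivation expands at least one.

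The first notion is that of [16]. The second allows variables to remain in the limit. Marks let us treat both together.

**Definition 2 (Marked Goal).** A *marked goal* is a triple $\Gamma=(G,V,W)$ with $V,W\subseteq\mathrm{var}(G)$. A derivation from $G$ *realises* $\Gamma$ if it is fair, grounds every variable in $V$ and expands every variable in $W$. If such a derivation exists, $\Gamma$ is *realisable*.

Thus $G$ is productive exactly when $(G,\mathrm{var}(G),\{X\})$ is realisable for some $X$. It is weakly productive exactly when $(G,\emptyset,\{X\})$ is realisable for some $X$.

**Definition 3 (Sharing Graph).** The *sharing graph* of a goal has the variables as vertices, and joins two of them if they occur in a common atom. A *block* is either a single ground occurrence, or the set of non-ground occurrences whose variables lie in one connected component. Blocks inherit the marks of the goal.

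A graph has *tree-depth* at most $0$ if it is empty. It has tree-depth at most $d+1$ if each component has a vertex whose removal leaves a graph of tree-depth at most $d$. Stars have tree-depth at most $2$. A class of graphs has bounded tree-depth exactly when the lengths of its simple paths are bounded [22]. The tree-depth of a goal is that of its sharing graph.

**Definition 4 (Bounded Derivation).** An infinite derivation is *bounded* if, for some $k$, infinitely many of its goals have tree-depth at most $k$ and contain only atoms with at most $k$ symbols.

It is convenient to separate the choice of clauses from the order in which they are used, as in [5].

**Definition 5 (Skeleton).** A *skeleton* $S$ for $G$ is a possibly infinite forest. It attaches fresh variants of program clauses to some occurrences of $G$, then to some body occurrences of those clauses, and so on. It is *total* if every occurrence has a clause. The set $E(S)$ contains the equation $A=H$ whenever a clause with head $H$ is attached to an occurrence of $A$.

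Let $E$ be a finite unifiable set of equations with mgu $\theta$. The numbers $\mathrm{gd}(X\theta)$ and $\mathrm{ht}(X\theta)$ do not depend on the choice of $\theta$, and can only grow with $E$. We say that a total skeleton $S$ *realises* $(G,V,W)$ if every finite $E\subseteq E(S)$ is unifiable and, over all such $E$, the supremum of the first number is $\infty$ for each $X\in V$ and that of the second is $\infty$ for each $X\in W$.

**Lemma 1 (Order Independence).** *A marked goal is realisable if and only if some total skeleton realises it. Using the clauses of that skeleton in any sequence that lists them all, parents before children, gives a realising derivation. Every block of a realisable marked goal is realisable.*

*Proof.* We use a standard fact [2, Ch. 2]. If $\theta$ is an mgu of $E$, then $E\cup E'$ is unifiable exactly when $E'\theta$ is, and for an mgu $\eta$ of $E'\theta$ the composition $\theta\eta$ is an mgu of $E\cup E'$.

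By induction, the first $n$ listed clauses give a derivation exactly when their equations are unifiable, and $\theta_{0,n}$ is then an mgu of those equations. Every finite subset of $E(S)$ lies within such an initial segment, and the clauses used by a fair derivation form a total skeleton. This proves the first two claims.

The equations below different blocks have disjoint variables, so they are solved independently. This proves the third. ∎

**Lemma 2 (Tails).** *Let $G_0,G_1,\ldots$ realise $(G_0,V,W)$. Put $V_n=\mathrm{var}(V\theta_{0,n})$, and let $W_n$ be the set of variables of $W\theta_{0,n}$ that the tail starting at $G_n$ expands. Then $\Gamma_n=(G_n,V_n,W_n)$ is a marked goal, and that tail realises it. For $i\le j$ we have $V_j=\mathrm{var}(V_i\theta_{i,j})$, and $W_j$ contains a variable of $X\theta_{i,j}$ for each $X\in W_i$.*

*Proof.* If $X$ is grounded, the tail grounds every variable of $X\theta_{0,n}$. So each variable in $V_n\cup W_n$ is bound later. It must then occur in $G_n$, because later mgus involve only variables of $G_n$ and fresh variables.

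The equation for $V_j$ holds by definition. If $X\in W_i$, then the height of the finite term $X\theta_{i,j}$ can tend to infinity only if one of its variables is expanded. That variable lies in $W_j$. ∎

## 3 Productive Loop Detection

We define the check and then prove its soundness and completeness.

### 3.1 Operational Semantics

A loop may be closed when progress has been made and the current goal is built from copies of an earlier one. The next two definitions make these conditions precise.

**Definition 6 (Round).** Let $\Gamma=(G,V,W)$ and $\Gamma^+=(G^+,V^+,W^+)$ be marked goals. A *round* from $\Gamma$ to $\Gamma^+$ is a finite derivation from $G$ to $G^+$, with composed substitution $\theta$, such that:

- (R1) every occurrence of $G$ is selected;
- (R2) $X\theta$ is not a variable for any $X\in V\cup W$;
- (R3) $V^+=\mathrm{var}(V\theta)$, and $W^+$ contains a variable of $X\theta$ for each $X\in W$.

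Since $\Gamma^+$ is a marked goal, (R3) requires every variable of $V\theta$ to occur in $G^+$.

**Definition 7 (Thickening).** A marked goal $(G',V',W')$ is a *thickening* of $(G,V,W)$ if there is a map $\rho$, sending occurrences of $G'$ to occurrences of $G$ and variables of $G'$ to variables of $G$, such that:

- (T1) if the occurrence $a$ carries the atom $A$, then $\rho(a)$ carries $A\rho$;
- (T2) $X\in V'$ iff $X\rho\in V$, and $X\in W'$ iff $X\rho\in W$;
- (T3) every occurrence of $G'$ belongs to a *copy* of $G$. A copy is a set of occurrences that $\rho$ maps bijectively onto those of $G$, and on whose variables $\rho$ is injective.

Copies may overlap. Condition (T1) will ensure that $G'$ can repeat a computation of $G$ without failing. Condition (T3) will ensure that it produces as much.

**Definition 8 (Certificate).** A *certificate* for $\Gamma_0$ is a finite list of marked goals beginning with $\Gamma_0$, together with the following data for each listed $\Gamma$:

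1. a round from $\Gamma$ to some $\Gamma^+$;
2. a partition of $\Gamma^+$ into parts that share no variables;
3. for each part, a listed goal $\Delta$ and a map $\rho$ making the part a thickening of $\Delta$.

The empty goal has the empty partition. Certificates are finite objects, and their validity is decidable.

**Example 1.** For program (1), mark the goal $p(X),p(X)$ with $V=W=\{X\}$. Using each clause once gives a round to $p(Y),p(Y),p(Z),p(Z)$ with $V^+=W^+=\{Y,Z\}$. This consists of two copies of the initial goal, so we have a certificate.

**Example 2.** The following server starts a new client at each tick of a hidden clock:

$$\begin{aligned}
\mathit{main}(L)&\leftarrow \mathit{server}(T,L)\\
\mathit{server}(s(T),\mathit{cons}(A,L))&\leftarrow \mathit{server}(T,L),\mathit{client}(T,A)\\
\mathit{client}(s(T),s(A))&\leftarrow \mathit{client}(T,A).
\end{aligned}$$

Successive rounds from $\mathit{main}(L)$ reach, up to renaming, the goals

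$$\mathit{server}(T,L),\mathit{client}(T,A_1),\ldots,\mathit{client}(T,A_n),$$

with $V=\{L,A_1,\ldots,A_n\}$ and $W=\{L\}$. Each is a single block, and no two are variants. The goal for $n=2$ is a thickening of the goal for $n=1$, with two copies that share the server. This closes the loop.

### 3.2 Soundness Proof

A certificate determines an answer. For each listed $\Gamma=(G,V,W)$ and each $X\in V$, take an unknown $u_{\Gamma,X}$. Let $\theta$ be the substitution of the round from $\Gamma$. Equate $u_{\Gamma,X}$ with the term obtained from $X\theta$ by replacing each variable $Y$ by $u_{\Delta,Y\rho}$, where $\Delta$ and $\rho$ belong to the part containing $Y$.

These unknowns exist by (R3) and (T2). By (R2), every right-hand side begins with a function symbol. The finite system therefore has a unique solution, which consists of ground rational trees. We write $u_{\Gamma,X}$ for these trees too.

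**Theorem 1 (Soundness).** *For any definite program, a marked goal $\Gamma_0=(G,V,W)$ that has a certificate is realisable. In a suitable realising derivation, the value of each $X\in V$ converges to $u_{\Gamma_0,X}$.*

The proof unfolds the certificate into a skeleton. For each listed $\Gamma$, let $S_0(\Gamma)$ attach no clauses. To form $S_{n+1}(\Gamma)$, start with the skeleton $R$ of the round from $\Gamma$. The occurrences that $R$ leaves without a clause are those of $\Gamma^+$. To each such occurrence $a$, attach a freshly renamed duplicate of the tree that $S_n(\Delta)$ attaches to $\rho(a)$, where $\Delta$ and $\rho$ belong to the part containing $a$.

**Lemma 3 (Unfolding).** *For every $n$ and every listed $\Gamma=(G,V,W)$, the set $E(S_n(\Gamma))$ is unifiable. For each of its unifiers $\mu$:*

1. *if $X\in V$, then $X\mu$ agrees with $u_{\Gamma,X}$ at all depths less than $n$;*
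2. *if $X\in W$, then $\mathrm{ht}(X\mu)\ge n$.*

*Proof.* The case $n=0$ is trivial. For the induction step, write $E(S_{n+1}(\Gamma))=E(R)\cup F$. The substitution $\theta$ of the round is an mgu of $E(R)$, and it leaves the fresh variables of the attached trees alone. So $F\theta$ is the equation set of those trees, viewed as a skeleton for $G^+$. It splits into variable-disjoint sets, one for each part of $\Gamma^+$.

*Unifiability.* Fix a part, with its $\Delta$ and $\rho$. Extend $\rho$ by sending each variable of a duplicated tree to its original in $S_n(\Delta)$. By (T1), $\rho$ maps every equation of this part into $E(S_n(\Delta))$. By induction that set has a unifier $\nu$, so $\rho\nu$ unifies the equations of the part. Combining the parts gives a unifier of $F\theta$, and hence one of $E(R)\cup F$.

*Production.* Any unifier of $E(R)\cup F$ has the form $\mu=\theta\eta$, where $\eta$ unifies $F\theta$. Let $Y\in V^+\cup W^+$. It occurs in some part, and so by (T3) in a copy of the corresponding $\Delta$. The extended map $\rho$ renames the equations below this copy bijectively onto $E(S_n(\Delta))$. Under this renaming, $\eta$ gives a unifier of $E(S_n(\Delta))$. By (T2) and the induction hypothesis:

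- if $Y\in V^+$, then $Y\eta$ agrees with $u_{\Delta,Y\rho}$ at all depths less than $n$;
- if $Y\in W^+$, then $\mathrm{ht}(Y\eta)\ge n$.

For $X\in V\cup W$, the variables of $X\theta$ have depth at least $1$ by (R2). If $X\in V$, they all lie in $V^+$, so $X\theta\eta$ agrees with $u_{\Gamma,X}$ at all depths less than $n+1$. If $X\in W$, one of them lies in $W^+$, so $\mathrm{ht}(X\theta\eta)\ge n+1$. ∎

*Proof of Theorem 1.* Name the variables of each attached clause by its position in the forest. By induction, $S_{n+1}(\Gamma)$ extends $S_n(\Gamma)$. By (R1) and induction, every occurrence fewer than $n$ levels below the goal has a clause in $S_n(\Gamma)$. So $S=\bigcup_n S_n(\Gamma_0)$ is total.

Each finite subset of $E(S)$ lies in some $E(S_n(\Gamma_0))$. Lemma 3 shows that $S$ realises $\Gamma_0$ with the stated limits, and Lemma 1 supplies the derivation. ∎

### 3.3 Completeness Proof

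We now show that the check succeeds on every bounded realising derivation.

**Theorem 2 (Completeness).** *For any definite program, let a bounded derivation realise $\Gamma_0$, and let $\Gamma_n$ be as in Lemma 2. For every $N$ there are $N<i<j$ such that:*

1. *the segments from $\Gamma_0$ to $\Gamma_i$ and from $\Gamma_i$ to $\Gamma_j$ are rounds;*
2. *$\Gamma_j$ is a thickening of $\Gamma_i$.*

*In particular, the list $\Gamma_0,\Gamma_i$ gives a certificate for $\Gamma_0$.*

It would not suffice to embed an earlier goal in a later one, since the surplus atoms might fail and the surplus variables might stay unbound. We must cover the whole later goal by copies. For this we use better-quasi-orders (bqos), of which we need only the following standard facts [17, 21].

- (B1) Every infinite sequence $x_1,x_2,\ldots$ in a bqo has $i<j$ with $x_i\le x_j$.
- (B2) Finite quasi-orders are bqos. So are finite disjoint unions and finite products of bqos.
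- (B3) A quasi-order is a bqo if it has a map $h$ into a bqo such that $h(x)\le h(y)$ implies $x\le y$.
- (B4) If $Q$ is a bqo, then so are its finite sequences under Higman's embedding order, and its downward-closed subsets under inclusion.

**Lemma 4 (Surjections).** *Let $Q$ be a bqo. Put $(x_1,\ldots,x_m)\preceq(y_1,\ldots,y_n)$ if there is a surjection $f:\{1,\ldots,n\}\to\{1,\ldots,m\}$ with $x_{f(j)}\le y_j$ for all $j$. Then $\preceq$ is a bqo on the finite sequences over $Q$.*

*Proof.* The relation is clearly a quasi-order. Let $D(x)$ be the downward-closed set of elements that lie above no entry of $x$, and put $h(x)=(x,D(x))$. By (B2) and (B4), $h$ maps into a bqo.

Suppose $h(x)\le h(y)$. The first component gives an injection $g$ with $x_i\le y_{g(i)}$. Each $y_j$ lies outside $D(y)$, hence outside $D(x)$, and so lies above some $x_i$. Let $f$ invert $g$ on its image and choose such an $i$ elsewhere. Then $x\preceq y$, and (B3) applies. ∎

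**Lemma 5 (Recurrence).** *Fix a finite signature and numbers $k,d$. In every infinite sequence of marked goals with atom size at most $k$ and tree-depth at most $d$, some member is a thickening of an earlier one.*

*Proof.* We assign each such marked goal a code in a bqo, so that $\Gamma'$ is a thickening of $\Gamma$ whenever $\mathrm{code}(\Gamma)\le\mathrm{code}(\Gamma')$. The lemma then follows from (B1). We use induction on $d$, for all finite signatures at once.

*Codes of blocks.* A ground block is coded by its atom. There are finitely many such atoms, and we order them by equality. For $d=0$ there are no other blocks.

For $d>0$, let $B$ be a non-ground block. Choose a variable $X$ whose removal leaves tree-depth at most $d-1$. Let $B^c$ be the result of replacing $X$ by a new constant $c$, the same for all blocks. Code $B$ by the two bits recording the marks of $X$, together with the code of $B^c$ given by induction. Bits are ordered by equality. By (B2), the codes of blocks lie in a bqo.

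Suppose the code of $B$ is below that of $B'$, whose chosen variable is $X'$. Then $(B')^c$ is a thickening of $B^c$ under some $\rho$. Restore the two variables and extend $\rho$ by $X'\mapsto X$. Condition (T1) persists because $c$ stood exactly where these variables stand. Condition (T2) holds because the bits agree. Every copy remains a copy, since no other variable is mapped to $X$. So $B'$ is a thickening of $B$.

*Codes of goals.* Code a goal by a list of the codes of its blocks, ordered by $\preceq$. This is a bqo by Lemma 4. Suppose $\Gamma$ has blocks $B_i$, the goal $\Gamma'$ has blocks $B'_j$, and the surjection $f$ witnesses $\mathrm{code}(\Gamma)\preceq\mathrm{code}(\Gamma')$. Then each $B'_j$ is a thickening of $B_{f(j)}$.

The union of these thickening maps satisfies (T1) and (T2). For (T3), take an occurrence in $B'_j$ and a copy of $B_{f(j)}$ containing it. For each $i\ne f(j)$, add a copy of $B_i$ from some block $B'_{j'}$ with $f(j')=i$. Distinct blocks share no variables, so the union is a copy of $\Gamma$. ∎

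*Proof of Theorem 2.* Fix $i$. For all sufficiently large $j$, the segment from $\Gamma_i$ to $\Gamma_j$ is a round. Indeed, (R1) follows from fairness, (R2) holds because each of the finitely many marked variables is grounded or expanded, and (R3) is part of Lemma 2.

Let $k$ witness boundedness. Among the indices of goals obeying this bound, we can therefore choose $N<i_1<i_2<\cdots$ so that the segment between any two of $0,i_1,i_2,\ldots$ is a round. Lemma 5 gives $a<b$ such that $\Gamma_{i_b}$ is a thickening of $\Gamma_{i_a}$. Take $i=i_a$ and $j=i_b$. Since $\Gamma_i$ is also a thickening of itself, the two rounds give a certificate. ∎

**Corollary 1.** *Enumerating certificates gives a procedure that accepts only productive goals, and accepts every goal with a bounded productive derivation. The same holds for weak productivity. Moreover, the limit of a bounded productive derivation agrees, to any prescribed depth, with the rational answer of some certificate.*

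*Proof.* Combine Theorems 1 and 2, trying the finitely many initial markings. For the last claim, take $N$ so large that the partial answer has no variable up to the prescribed depth. ∎

## 4 Productivity Decision

To obtain negative answers as well, we need to limit the rounds that have to be tried. This is where observational productivity enters.

### 4.1 Decision Algorithm

**Definition 9 (Lock-Step Program).** A goal is *flat* if all its arguments are variables. A program is *lock-step* if its predicates have positive arity, its bodies are flat, and each clause is of one of two kinds:

- *silent*: the arguments of the head are distinct variables;
- *reading*: each argument of the head is a constant, or a function symbol applied to variables.

Existential variables are allowed, as are repeated variables in reading heads. The class includes both examples above, alternating tree automata and synchronous networks of stream processes.

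*Remark.* Draw an edge from the head predicate to each body predicate of every silent clause. A lock-step program is observationally productive exactly when this graph is acyclic. A cycle gives infinite rewriting, because a silent head matches every atom with its predicate. Conversely, follow a branch of a rewriting derivation. The largest number of function symbols in an argument decreases at reading clauses and does not increase at silent ones. Without a cycle, every branch is therefore finite.

**Theorem 3 (Decision).** *Let $P$ be an observationally productive lock-step program and $G$ a flat goal. Suppose that the flat goals derivable from $G$ have bounded tree-depth. Then one algorithm, which need not be given the bound, decides whether $G$ is productive and whether it is weakly productive. Each positive answer comes with a certificate.*

A *sweep* of a flat goal is a finite derivation in two phases. First, silent clauses are applied, giving a flat goal $H$. Then each occurrence of $H$ is resolved exactly once with a reading clause. Under observational productivity, a goal has finitely many sweeps up to renaming, and they can be listed.

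**Lemma 6 (Sweeps).** *In an observationally productive lock-step program, every sweep ends in a flat goal. Every realisable flat marked goal has a sweep that is a round to a realisable marked goal.*

*Proof.* Silent steps can use matchers, which leave the variables of the goal unchanged. The second phase solves equations $X=f(Y_1,\ldots,Y_m)$ with $m\ge0$ and fresh $Y_i$, at least one for each $X\in\mathrm{var}(H)$. Their mgu binds each such $X$ to a non-variable term, and otherwise only identifies fresh variables. So the resulting goal is flat. Also, each variable of the original goal is either bound to a non-variable term, or unchanged and absent from the result.

Now take a total skeleton realising a flat $\Gamma$, and cut each branch after its first reading clause. By acyclicity, the retained part is finite and is the skeleton of a sweep. By Lemma 1, some realising derivation starts with this sweep.

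Lemma 2 gives a realisable marking of its result that satisfies (R3), and (R1) is clear. If a marked variable were unchanged, (R3) would make it a marked variable of the result, from which it is absent. Hence (R2) holds too. ∎

*Proof of Theorem 3.* Define $\mathrm{search}(\Gamma,\mathcal A)$, where $\mathcal A$ is a set of ancestors, as follows.

1. (Loop detection) If $\Gamma$ is a thickening of a member of $\mathcal A$, succeed.
2. Otherwise, try every sweep of $\Gamma$ and every marking of its result $\Gamma^+$ that makes it a round. Succeed if, for one of these choices, $\mathrm{search}(B,\mathcal A\cup\{\Gamma\})$ succeeds for every block $B$ of $\Gamma^+$. If there is no such choice, fail.

We call $\mathrm{search}(\Gamma_0,\emptyset)$ for each of the finitely many relevant markings $\Gamma_0$ of $G$.

The recursion tree is finitely branching. Each goal in it is $G$ or a block of a flat goal derivable from $G$, since the other blocks can be left unresolved. So atom size and tree-depth are bounded. An infinite branch would contradict Lemma 5, and by König's lemma the search terminates.

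A call on a realisable marked goal succeeds. This follows by induction on the height of its recursion tree, using Lemma 6 and the last claim of Lemma 1.

Conversely, suppose the search succeeds. Starting at the root, keep one successful choice at each use of step 2, and list the goals at which step 2 is used. Each resulting block is either listed or a thickening of a listed ancestor. This is a certificate, so $\Gamma_0$ is realisable by Theorem 1. ∎

### 4.2 Complexity

If all predicates are unary, flat goals have tree-depth at most $1$, so the bound in Theorem 3 is automatic. The class ACKERMANN consists of the problems decidable in time $F_\omega(p(n))$, where $F_\omega$ is the Ackermann function and $p$ is primitive recursive. Hardness refers to primitive recursive reductions [23].

**Theorem 4 (Complexity).** *Productivity of flat goals is ACKERMANN-complete for observationally productive lock-step programs with unary predicates. Hardness holds even without silent clauses, existential variables or repeated head variables.*

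The lower bound uses *lossy counter machines*. Such a machine has finitely many states and counters. Each transition $t$, from a state $q$ to a state $q'$, increments, decrements or tests for zero one counter. Counters may also decrease at any moment.

For a vector $v$ of counter values, let $t(v)$ be $v$ with that counter incremented, decremented or set to zero, respectively. A decrement is defined only on a positive counter. Then $t$ leads from $(q,v)$ to $(q',v')$ exactly when $t(v)$ is defined and $v'\le t(v)$. We use two known results.

- (L1) Whether there is an infinite run from a given configuration, written in unary, is ACKERMANN-hard [23, 25].
- (L2) Whether there is an infinite run from $(q_0,(n,0,\ldots,0))$ for some $n$ is undecidable [18].

Given a machine $M$, we use each transition as a binary function symbol. The program $P_M$ has the clause $\mathit{end}(e)\leftarrow$, where $e$ is a constant. For each transition $t$ from $q$ to $q'$ and each counter $i$, it also has the following clauses.

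$$\begin{array}{ll}
q(t(X,Y))\leftarrow q'(X),c_i(X),\mathit{end}(Y) & \text{if } t \text{ increments } i\\
q(t(X,Y))\leftarrow q'(X),\mathit{end}(Y) & \text{if } t \text{ tests } i\\
q(t(X,Y))\leftarrow q'(X) & \text{if } t \text{ decrements } i\\
c_i(t(X,Y))\leftarrow c_i(X) & \text{unless } t \text{ tests } i\\
c_i(t(X,Y))\leftarrow & \text{if } t \text{ tests } i\\
c_i(t(X,Y))\leftarrow \mathit{end}(Y) & \text{if } t \text{ decrements } i
\end{array}$$

Let $G(q,v)$ consist of $q(X)$ and $v_i$ occurrences of $c_i(X)$ for each $i$. At a decrement, $Y$ can become ground only if a counter atom is given up for it.

**Lemma 7 (Simulation).** *The following are equivalent: (i) $G(q,v)$ is productive; (ii) some fair derivation from $G(q,v)$ grounds $X$; (iii) $M$ has an infinite run from $(q,v)$.*

*Proof.* Clearly (i) implies (ii).

Assume (ii), and apply Lemma 6 with $V=\{X\}$. The sweep binds $X$ to $t(X',Y')$ for a transition $t$ from $q$ to some $q'$. By (R3), $Y'$ occurs in the resulting goal. So if $t$ decrements $i$, at least one occurrence of $c_i$ has used the last clause. In every case, the block of $X'$ is $G(q',v')$ with $v'\le t(v)$. It satisfies (ii) by Lemma 1. Repeating the argument gives (iii).

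Assume (iii). By monotonicity, the same transitions $t_1,t_2,\ldots$ can be performed with $v'=t(v)$ at each step. Follow this run by sweeps, letting exactly one occurrence use the last clause at each decrement. After each sweep, resolve the atom $\mathit{end}(Y')$. The derivation is fair, and $X$ converges to $t_1(t_2(\cdots,e),e)$. This gives (i). ∎

The derivation just constructed is bounded, as it passes through infinitely many goals $G(q,v)$.

*Proof of Theorem 4.* Hardness follows from Lemma 7 and (L1).

For membership, suppose there are $r$ predicates and let $b\ge2$ bound the length of bodies. A flat block has a single variable. Encode it by a vector in $\mathbb N^{2r+4}$ that records:

- the number of occurrences of each predicate;
- for each predicate, a bit that is $1$ exactly when it is absent;
- the two mark bits and their complements.

If one vector is componentwise below another, the two blocks have the same marks and predicates, and the second has at least as many occurrences of each. Mapping occurrences surjectively, predicate by predicate, shows that the second is a thickening of the first.

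Along a branch of the search, the blocks at which step 2 is used therefore form a *bad* sequence: no vector is below a later one. A sweep multiplies the number of atoms by at most $b^r$. So the entries of the $i$-th vector, counting from $0$, are at most $g^i(n_0)$, where $g(x)=x^2$ and $n_0=|G|\,b^r$.

For a fixed primitive recursive $g$, bad sequences in $\mathbb N^m$ with this growth have length at most Ackermannian in $m+n_0$ ([8]; [24, Thm. 13]). The cost of the search is elementary in its depth and the input size, so the problem lies in ACKERMANN. ∎

*Remark.* Certificates of a given size can be enumerated and checked in primitive recursive time. Hence, even in this class, the size of a smallest certificate has no primitive recursive bound.

### 4.3 Optimality

The next theorem shows that the restrictions in Theorems 2 and 3 come from the problem itself.

**Theorem 5 (Limits).**

- (a) *Productivity of flat goals is not semi-decidable for observationally productive lock-step programs. This holds on a computable family in which every productive instance has a productive derivation with infinitely many flat goals whose sharing graphs are paths.*
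- (b) *Productivity is $\Sigma^1_1$-complete in general. Hardness holds for observationally productive programs without existential variables, even when every derived goal is one atom with two variables.*
- (c) *Productivity of flat goals is undecidable for lock-step programs with unary predicates, if observational productivity is not required.*
- (d) *Productivity of flat goals is undecidable for observationally productive programs whose derivable flat goals have tree-depth at most $2$, if the lock-step condition is not required.*

*In (c) and (d), undecidability holds on families in which every productive instance has a bounded productive derivation.*

*Proof.* **(a)** We adapt the usual encoding of machines by tiles. Take a deterministic Turing machine with transition function $\delta$, started in state $q_0$ on a one-way infinite tape of blanks $\square$. It stops when $\delta$ is undefined or the head would leave the tape.

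Use binary predicates $[a]$ and $[q,a]$ for tape cells, unary function symbols $n,r_q,l_q$, and the following clauses.

$$\begin{array}{ll}
[a](n(X),n(Y))\leftarrow [a](X,Y)\\
[a](r_q(X),n(Y))\leftarrow [q,a](X,Y)\\
[a](n(X),l_q(Y))\leftarrow [q,a](X,Y)\\
[q,a](n(X),r_{q'}(Y))\leftarrow [a'](X,Y) & \text{if }\delta(q,a)=(q',a',\text{right})\\
[q,a](l_{q'}(X),n(Y))\leftarrow [a'](X,Y) & \text{if }\delta(q,a)=(q',a',\text{left})\\
\mathit{left}(n(X))\leftarrow \mathit{left}(X)\\
\mathit{right}(n(X))\leftarrow [\square](X,Y),\mathit{right}(Y)
\end{array}$$

A configuration is represented by a goal

$$\mathit{left}(X_0),\ C_1(X_0,X_1),\ \ldots,\ C_m(X_{m-1},X_m),\ \mathit{right}(X_m),$$

in which exactly one cell carries a state, and that cell is not the last. Its sharing graph is a path. Initially $m=2$, $C_1=[q_0,\square]$ and $C_2=[\square]$.

In a sweep, neighbours must give their shared variable the same symbol. The symbol $r_q$ requires the left neighbour to carry the state, and $l_q$ requires the right neighbour to do so. So $\delta$ determines the symbols next to the head, and all other variables receive $n$. If the machine stops, there is no sweep. Otherwise there is exactly one, up to order and renaming, and it gives the next configuration with one more blank cell.

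If the machine runs forever, these sweeps form a fair derivation that grounds and expands every variable. If it stops, repeated use of Lemma 6 shows that there is no fair derivation. Non-halting is not semi-decidable, which proves (a).

**(b)** By Lemma 1, productivity asserts the existence of a skeleton with an arithmetical property, so it is $\Sigma^1_1$.

It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine without losses, started on zero counters, has a run visiting its initial state $q_0$ infinitely often [1]. For each transition from $q$ to $q'$, take the clause

$$q(u_1,u_2,s(T),y)\leftarrow q'(u'_1,u'_2,T,Y).$$

Here $(u_i,u'_i)$ is $(N_i,s(N_i))$, $(s(N_i),N_i)$, $(0,0)$ or $(N_i,N_i)$, according as counter $i$ is incremented, decremented, tested or left alone. The term $y$ is $s(Y)$ if $q=q_0$, and $Y$ otherwise.

Rewriting terminates because the third argument shrinks. Derivations from $q_0(0,0,T,Y)$ correspond to runs. Every infinite one grounds and expands $T$, and it grounds $Y$ exactly when the run visits $q_0$ infinitely often.

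**(c)** Add the following clauses to $P_M$, with new symbols $\mathit{start},c,b$, and take the goal $\mathit{start}(X)$.

$$\begin{array}{l}
\mathit{start}(X)\leftarrow \mathit{start}(X),c(X)\\
\mathit{start}(b(X,Y))\leftarrow q_0(X),\mathit{end}(Y)\\
c(b(X,Y))\leftarrow c_1(X)
\end{array}$$

If a total skeleton uses the first clause forever, the second argument of $b$ remains a variable. Otherwise it uses that clause $n$ times and then the second clause. Resolving the occurrences of $\mathit{start}$, $c$ and the first $\mathit{end}$ before all others leaves $G(q_0,(n,0,\ldots,0))$. Every $n$ can arise in this way.

By Lemmas 1, 2 and 7, the goal is productive exactly when $M$ has an infinite run from one of these configurations. This is undecidable by (L2).

**(d)** Add instead the following clauses to $P_M$, and take the goal $\mathit{start}(X,Y)$.

$$\begin{array}{ll}
\mathit{start}(s(X),Y)\leftarrow \mathit{start}(X,Y),c(X)\qquad & c(s(X))\leftarrow c(X)\\
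\mathit{start}(b(X),e)\leftarrow q_0(X) & c(b(X))\leftarrow c_1(X)
\end{array}$$

Rewriting terminates because first arguments shrink. A derived goal has at most one binary atom, so the flat ones have tree-depth at most $2$.

If the first clause is used forever, $Y$ is not grounded. If it is used $n$ times, then $X$ is bound to $s^n(b(X'))$ and $Y$ to $e$. Each of the $n$ occurrences of $c$ must then resolve to $c_1(X')$. We again reach $G(q_0,(n,0,\ldots,0))$ and conclude as in (c).

In both (c) and (d), the derivation of Lemma 7 stays bounded when a finite prefix is added. This proves the last assertion. ∎

**Corollary 2 (Dichotomy).** *Let $\mathcal K$ be a class of finite graphs closed under isomorphism and subgraphs. Call a derivation $\mathcal K$-bounded if, for some $k$, infinitely many of its goals have atom size at most $k$ and a sharing graph in $\mathcal K$. The following are equivalent.*

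1. *$\mathcal K$ has bounded tree-depth.*
2. *For every program, every goal with a productive $\mathcal K$-bounded derivation has a certificate of productivity.*
3. *Some procedure, given a program and a goal, accepts only productive goals and accepts all those with a productive $\mathcal K$-bounded derivation.*

*Proof.* Theorem 2 shows that 1 implies 2, and Theorem 1 that 2 implies 3. If 1 fails, the graphs in $\mathcal K$ contain arbitrarily long paths, so $\mathcal K$ contains every path. Theorem 5(a) then refutes 3. ∎

## 5 Related Work and Conclusion

The question studied here comes from Li [15], and the closest result is the sound loop check of Komendantskaya and Li [13]. Their check compares single atoms, whereas ours compares goals with their multiplicities and sharing. We do not claim that ours succeeds whenever theirs does. The checker of [12] concerns observational productivity of programs. Co-SLD is complete for regular proof trees [4], and co-inductive sequent calculi reach some irregular ones [14], but those results concern validity. We know of no earlier completeness theorem for a loop check with respect to computation at infinity. Our marks resemble the labelled variables of Fu and Komendantskaya [10].

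Several techniques are borrowed. Bol, Apt and Klop [3] studied loop checks that compare whole goals, with the aim of preserving finite answers. Stopping a search when a state dominates an ancestor is standard for well-structured transition systems [9], and rounds play the role of the breakpoints of Miyano and Hayashi [20]. The induction on tree-depth in Lemma 5 follows the well-quasi-ordering arguments of Ding [6], Meyer [19], and Nešetřil and Ossona de Mendez [22]. What productivity additionally requires is condition (T3), together with Lemma 3, which shows that this condition preserves production. Parts (a) and (b) of Theorem 5 are routine machine encodings, included to locate the boundary. High undecidability of productivity is also known in term rewriting [7].

We have shown that, at bounded atom size, loop detection is complete for productivity on every subgraph-closed class of sharing graphs on which any procedure can be. For unary lock-step programs, observational productivity turns an undecidable problem into an Ackermann-complete one. This gives a precise justification for basing productivity analysis on structural resolution.

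The ground answers of our certificates are always rational, so streams such as $0,1,2,\ldots$ lie outside their scope. Theorem 5(b) rules out a complete method for atoms of arbitrary size. It remains to find useful restrictions on the growth of atoms under which completeness survives.
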